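# HOW OFTEN MUST A NEAREST PAIR OF POINTS IN TWO POLYTOPES BE REPLACED?

Claude

*Autonomous unpublished manuscript*

**Abstract** Two polytopes in $\mathbf R^n$, one of dimension at most $k$, are given as convex hulls of $N$ points in total. An adversary who sees our current nearest pair deletes points without changing the distance. For $n\ge2$, $1\le k\le n-1$ and $N\ge4$, we show that the best strategy replaces its pair $\Theta(nk\log(1+N/(nk)))$ times in the worst case. If points from a known set of $N$ may be both inserted and deleted, and some pair stays nearest throughout, the number is $\Theta(n^3\log N)$. For a separating hyperplane, under insertions from a known set that keep the polytopes disjoint, it is $\Theta(n^2\log N)$. The last two results assume $n\ge5$ and $N\ge n^3$. These bounds count the replacements made by deterministic strategies, not running time.

## 1. Introduction

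Wolfe [12] gave a finite algorithm for the minimum-norm point of a polytope, and Fujishige and Zhan [6] gave a dual algorithm for a nearest pair of points in two polytopes. The paper [6] makes two remarks in passing. One is that the nearest pair need not be unique. The other is that the algorithm can be restarted from a hyperplane that still separates after the data change, typically after some points are deleted.

For one polytope the two remarks do not interact: a deletion that preserves the distance from the origin also preserves the nearest point. For two polytopes, a deletion can leave the distance and the optimal hyperplanes unchanged and yet destroy the pair that we chose.

In this paper we ask how well the choice can be made. We determine, up to absolute constant factors, the worst-case number of replacements in three settings. The $N$ points of $\mathbf R^n$ that may occur are known in advance, and the changes may depend on our earlier choices.

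| Object kept | Changes allowed | Replacements | Range |
|---|---|---|---|
| nearest pair; one polytope has dimension $\le k$ | deletions that preserve the distance | $\Theta(nk\log(1+\frac N{nk}))$ | $1\le k<n$, $N\ge4$ |
| separating hyperplane | insertions that keep the polytopes disjoint | $\Theta(n^2\log N)$ | $n\ge5$, $N\ge n^3$ |
| nearest pair | any, provided one pair is nearest throughout | $\Theta(n^3\log N)$ | $n\ge5$, $N\ge n^3$ |

We have found no earlier treatment of the first and third problems. Convex body chasing [5] charges for the distance moved rather than for the number of moves.

The second problem is close to learning a halfspace from counterexamples when every hypothesis must be a halfspace. There the upper bound $O(n^2\log N)$ is known (see [1] and [7]), and the use of centerpoints as hypotheses goes back, as far as we know, to Maass and Turán [10]. The lower bounds known to us, such as that of [10] for grids, are of order $n\log N$. Our construction supplies the missing factor $n$ for arbitrary point sets.

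We borrow several tools. Braverman, Kol, Moran and Saxena [3] represent an intersection of two convex hulls by one auxiliary point for each intersecting subconfiguration of at most $n+2$ points. Their results concern communication, and ours do not close the gap left there. Centerpoints serve as deletion-resistant representatives in [2], and an entropy potential bounds the number of recomputations of a matching in [9]. We use a truncated entropy, which makes the first bound tight for all $N$. Our examples use the Cayley embedding of a Minkowski sum [8].

Section 2 defines the three problems as games. Section 3 gives a strategy for deletions. Section 4 gives matching examples and a consequence for sensitivity analysis. Section 5 treats separating hyperplanes and general changes.

## 2. Preliminaries

Let $Q$ and $R$ be nonempty finite sets in $\mathbf R^n$ with at most $N$ points in total. A point belonging to both is regarded as two points. We write $\mathrm C(\cdot)$ for the convex hull, $\mathbf 1$ for an all-ones vector and $e_i$ for a unit vector.

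A *state* is a pair $(A,B)$ of nonempty sets $A\subseteq Q$, $B\subseteq R$. Let $z$ be the minimum-norm point of $\mathrm C(A)-\mathrm C(B)$, which is unique. The nearest pairs of the state are the pairs $(x,x-z)$ with $x$ in

$$X(A,B)=\mathrm C(A)\cap(\mathrm C(B)+z).\tag{2.1}$$

A hyperplane $(c,\alpha)$ with $c\ne0$ *separates* the state if $c^{\mathsf T}q\ge\alpha\ge c^{\mathsf T}r$ for all $q\in A$ and $r\in B$.

A *solver* and an *adversary* both know $Q$ and $R$. In each round the solver names an object that is valid for the current state. The adversary then makes a *move*, that is, changes the state so that this object is no longer valid. The game ends when no move is possible. We consider three games.

**(D)** The objects are nearest pairs and the initial state is $(Q,R)$. A move deletes points and must preserve the distance.

**(H)** The objects are separating hyperplanes and the adversary chooses the initial state. A move inserts points. The two convex hulls must be disjoint in every state.

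**(G)** The objects are nearest pairs and the adversary chooses the initial state. A move may lead to any state, provided that some pair is nearest for all the states shown so far.

Let $\rho_D(Q,R)$, $\rho_H(Q,R)$ and $\rho_G(Q,R)$ be the numbers of moves when the solver minimizes and the adversary maximizes this number. In (D) it makes no difference if points are deleted one at a time: the solver can keep its pair until it fails, and must replace it at least once during each move.

We use the centerpoint theorem in the following form.

**Lemma 2.1** (Rado [11]): *For a finitely supported probability distribution on an affine space of dimension at most $k$, there is a point that lies in every convex set of probability greater than $k/(k+1)$.* □

We call such a point a *centerpoint*. The next lemma lets us prescribe the set of nearest pairs.

**Lemma 2.2:** *Suppose that every point of $Q$ has the form $(y,p)\in\mathbf R^s\times\mathbf R^m$ with $\mathbf 1^{\mathsf T}y=1$. Let $R=\{(2\cdot\mathbf 1,v)/s\mid v\in V\}$ for a finite set $V\subseteq\mathbf R^m$. For $A\subseteq Q$ define*

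$$U(A)=\{u\in\mathbf R^m\mid(\mathbf 1,u)/s\in\mathrm C(A)\}.\tag{2.2}$$

*If $U(A)\cap\mathrm C(V)\neq\emptyset$, then the state $(A,R)$ has distance $1/\sqrt s$, and its nearest pairs are*

$$\big((\mathbf 1,u)/s,\ (2\cdot\mathbf 1,u)/s\big)\qquad(u\in U(A)\cap\mathrm C(V)).$$

*If $A=\{(e_t,p)\mid 1\le t\le s,\ p\in P_t\}$, then $U(A)=\mathrm C(P_1)+\cdots+\mathrm C(P_s)$.*

(Proof) The first $s$ coordinates of any point of $\mathrm C(A)-\mathrm C(R)$ sum to $-1$. Its norm is therefore at least $1/\sqrt s$, with equality only for the point $(-\mathbf 1/s,0)$. This proves the first assertion. For the second, a convex combination of $A$ has first part $\mathbf 1/s$ exactly when it gives total weight $1/s$ to each $P_t$. □

When we use this lemma, we identify a nearest pair with $u$.

## 3. A Strategy for Keeping a Nearest Pair under Deletions

Suppose $\dim\mathrm C(R)\le k$. In game (D) all states have the same vector $z$, since they have the same distance and the minimum-norm point of $\mathrm C(Q)-\mathrm C(R)$ is unique.

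Call a set $W$ of at most $n+2$ data points a *certificate* if $\mathrm C(W\cap Q)$ meets $\mathrm C(W\cap R)+z$. For each certificate fix a point $x_W$ of this intersection. All the points $x_W$ lie in $\mathrm C(R)+z$, which has dimension at most $k$. Every state $(A,B)$ of the game contains a certificate, namely the support of a basic nonnegative solution of the $n+2$ equations

$$\sum_{q\in A}\lambda_q q-\sum_{r\in B}\lambda_r r=z,\qquad\sum_{q\in A}\lambda_q=\sum_{r\in B}\lambda_r=1.$$

Put $\tau=1/(k+1)$ and define $\varphi(0)=0$ and

$$\varphi(t)=\begin{cases}t\,(1+\ln(\tau/t))&(0<t\le\tau),\\ \tau&(t\ge\tau).\end{cases}\tag{3.1}$$

This function is continuous, concave and nondecreasing. It has infinite slope at $0$ and is differentiable for $t>0$, where

$$\varphi(t)-t\varphi'(t)=\min\{t,\tau\}.\tag{3.2}$$

Let $\Pi(A,B)$ be the convex hull of the incidence vectors of the certificates contained in $(A,B)$. Define

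$$\Phi(A,B)=\max\Big\{\sum_p\varphi(w_p)\ \Big|\ w\in\Pi(A,B)\Big\},\tag{3.3}$$

where $p$ ranges over the data points.

**A Strategy for Deletions**

**Input:** The current state $(A,B)$.

**Output:** A nearest pair of this state.

**Step 1:** Find a maximizer $w$ in (3.3). Choose a random certificate $W$ contained in $(A,B)$ whose distribution satisfies $\Pr(p\in W)=w_p$ for all $p$.

**Step 2:** Let $x$ be a centerpoint of the distribution of $x_W$, and name $(x,x-z)$. (End)

The strategy is deterministic, since it uses only the distribution of $W$. The convex set $X(A,B)$ contains $x_W$ with probability one, so it contains $x$. Thus the named pair is nearest.

**Lemma 3.1:** *Against this strategy, every move decreases $\Phi$ by at least $\tau$.*

(Proof) Let the move delete a set $Z$ and lead to $(A',B')$. Since $x\notin X(A',B')$, we have $x_W\notin X(A',B')$ with probability at least $\tau$. Any certificate $W$ for which this happens meets $Z$. Hence $\sum_{p\in Z}w_p\ge\tau$, and so

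$$\sum_{p\in Z}\min\{w_p,\tau\}\ge\tau.\tag{3.4}$$

Let $w'$ be a maximizer for $(A',B')$. It belongs to $\Pi(A,B)$ and vanishes on $Z$. It also vanishes wherever $w$ does. Otherwise, because $\varphi$ has infinite slope at $0$, a short step from $w$ toward $w'$ would improve on $w$.

We may therefore restrict all sums to the points with $w_p>0$. The optimality of $w$ gives

$$\sum_p\varphi'(w_p)(w'_p-w_p)\le0.\tag{3.5}$$

By concavity, $\varphi(w'_p)\le\varphi(w_p)+\varphi'(w_p)(w'_p-w_p)$. For $p\in Z$, (3.2) shows that the right-hand side exceeds the left by exactly $\min\{w_p,\tau\}$. Summing over $p$ and using (3.4) and (3.5), we obtain $\Phi(A',B')\le\Phi(A,B)-\tau$. □

**Theorem 3.2:** *If $\dim\mathrm C(R)\le k$ and $K=(n+2)(k+1)$, then*

$$\rho_D(Q,R)\le2K\ln(1+N/K).\tag{3.6}$$

(Proof) We always have $\Phi\ge0$. The entries of any $w\in\Pi(Q,R)$ sum to at most $n+2$, so concavity and monotonicity give $\Phi(Q,R)\le N\varphi((n+2)/N)$. By Lemma 3.1, the number of moves is at most $N$ if $N\le K$, and at most $K(1+\ln(N/K))$ if $N\ge K$. Now use $t\le2\ln(1+t)$ for $0\le t\le1$ and $1+\ln t\le2\ln(1+t)$ for $t\ge1$. □

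## 4. Worst-Case Examples for Deletions

We form a Minkowski sum of $L$ polytopes of rapidly decreasing size. In each summand the adversary runs $d$ binary searches, and the smaller summands are too small to help the solver.

**Lemma 4.1:** *Let $L,d,h$ be positive integers and $M=2^h$. There are $Q,R\subseteq\mathbf R^{L+2d-1}$ with disjoint convex hulls such that*

$$|Q|=LdM,\qquad|R|=2d,\qquad\rho_D(Q,R)\ge Ldh.$$

*The adversary deletes points of $Q$ only.*

(Proof) Put $\varepsilon=1/(8dM)$. Write the points of $\mathbf R^d\times\mathbf R^d$ as $(a,b)$, and define

$$G=\{(e_i,je_i)\mid1\le i\le d,\ 0\le j<M\},\qquad P_t=\varepsilon^tG\quad(1\le t\le L).$$

The sum $\mathrm C(P_1)+\cdots+\mathrm C(P_L)$ lies in a hyperplane on which $\sum_ia_i$ is constant, so the coordinate $a_1$ is redundant. Drop it, and let $V$ be the vertex set of a simplex in $\mathbf R^{2d-1}$ containing the sum. Apply Lemma 2.2 with $s=L$ and $Q=\{(e_t,p)\mid1\le t\le L,\ p\in P_t\}$.

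As long as no $P_t$ is emptied, the distance is constant, and the nearest pairs are the points of the Minkowski sum of the convex hulls of the surviving sets. We describe these points with $a_1$ restored.

The adversary plays in stages $t=1,\dots,L$. At the start of stage $t$, each of $P_1,\dots,P_{t-1}$ has been reduced to one point, and the other sets are intact. Subtract these $t-1$ points and divide by $\varepsilon^t$. Throughout the stage, the set of nearest pairs then has the form

$$\mathrm C(\{(e_i,je_i)\mid1\le i\le d,\ j\in J_i\})+E.\tag{4.1}$$

Here each $J_i$ is an interval of integers, initially $\{0,\dots,M-1\}$, and $E$ is the contribution of the later summands. Every $(a,b)\in E$ satisfies

$$0\le a_i\le2\varepsilon,\qquad0\le b_i\le(M-1)a_i\qquad(1\le i\le d).\tag{4.2}$$

The point $(a,b)$ named by the solver has $\sum_ia_i\ge1$. Choose $i$ with $a_i\ge1/d=8\varepsilon M$. By (4.2), $J_i$ is not empty.

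If $|J_i|=1$, the adversary empties $J_i$. Afterwards all points of (4.1) have $a_i\le2\varepsilon$, so the named point is excluded.

If $|J_i|\ge2$, let $j$ be the largest element of the lower half of $J_i$. Consider the inequalities

$$b_i-ja_i\le2\varepsilon M,\qquad(j+1)a_i-b_i\le2\varepsilon M.\tag{4.3}$$

By (4.2), the first holds on (4.1) if only the lower half of $J_i$ is kept, and the second holds if only the upper half is kept. Their sum is $a_i\le4\varepsilon M$, so the named point violates one of them. The adversary keeps the corresponding half.

The stage lasts $dh$ moves. Emptying every $J_i$ would take $d(h+1)$ moves, so $P_t$ stays nonempty. As part of the last move of the stage, the adversary reduces $P_t$ to one surviving point. The $L$ stages give $Ldh$ moves. □

**Theorem 4.2:** *Let $n\ge2$, $1\le k\le n-1$ and $N\ge4$, and put*

$$F=nk\ln\Big(1+\frac N{nk}\Big).$$

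*The maximum of $\rho_D(Q,R)$ over all $Q,R\subseteq\mathbf R^n$ with $|Q|+|R|\le N$ and $\dim\mathrm C(R)\le k$ lies between $F/32$ and $8F$. The lower bound holds with disjoint polytopes and with $R$ never changed.*

(Proof) The upper bound follows from Theorem 3.2, since $nk\le K\le4nk$.

For the lower bound put $L_0=\lceil n/2\rceil$ and $d_0=\lceil k/4\rceil$. Then

$$2d_0-1\le\min\{k,\lfloor n/2\rfloor\},\qquad nk/8\le L_0d_0\le nk.$$

Thus for $L\le L_0$ and $d\le d_0$, the example of Lemma 4.1 fits in $\mathbf R^n$ and has $\dim\mathrm C(R)\le k$. It has at most $2LdM$ points.

Suppose $N\ge4L_0d_0$. Take $L=L_0$, $d=d_0$ and the largest $M=2^h$ with $2LdM\le N$. Then $M\ge2$ and $1+N/(nk)<1+4M\le M^4$. Hence $Ldh\ge F/32$.

Suppose $N<4L_0d_0$. Take $M=2$, $d=\min\{d_0,\lfloor N/4\rfloor\}$ and $L=\lfloor N/(4d)\rfloor$. If $d=d_0$ then $L<L_0$, and otherwise $L=1$. We have $4Ld\le N$ and $Ld\ge N/8\ge F/8$. □

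The minimum-norm point of a polytope depends continuously on the data points. The following shows how far a nearest pair is from having this property. A *configuration* is a list of $|Q|+|R|$ points, labeled by $Q$ and $R$.

**Corollary 4.3:** *Suppose that $\mathrm C(Q)$ and $\mathrm C(R)$ are disjoint. Let $\sigma$ assign a nearest pair to each configuration in an open neighborhood of $(Q,R)$. If this neighborhood is covered by sets on each of which the restriction of $\sigma$ is continuous, then there are more than $\rho_D(Q,R)$ such sets. In particular, more than $F/32$ sets are needed for the examples of Theorem 4.2.*

(Proof) Imitate the deletion of $q\in Q$ by moving it to $q+\lambda z$, and that of $r\in R$ by moving it to $r-\lambda z$, with $\lambda>0$ arbitrarily small. A moved point lies strictly behind its optimal supporting hyperplane. The new configuration therefore has exactly the nearest pairs of the state after the deletion.

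Starting from $\omega_0=(Q,R)$, let the solver name $\sigma(\omega_t)$ in round $t$ against an optimal adversary. Let $Y_t$ be a covering set containing $\omega_t$. After the adversary's move, the set $S_{t+1}$ of nearest pairs is compact and misses $\sigma(\omega_t)$. So $\omega_t$ has an open neighborhood $O_t$ such that $\sigma(O_t\cap Y_t)$ misses $S_{t+1}$. Imitate the move by a configuration $\omega_{t+1}\in O_0\cap\cdots\cap O_t$.

For $t'>t$ we have $\omega_{t'}\in O_t$ and $\sigma(\omega_{t'})\in S_{t+1}$, so $\omega_{t'}\notin Y_t$. Hence the sets $Y_0,\dots,Y_{\rho_D(Q,R)}$ are distinct. □

Even in the plane, then, no bounded number of continuous formulas can select a nearest pair for all $N$.

## 5. Separating Hyperplanes and General Changes

The lower bounds of this section come from one family of inequalities. Let $d,h\ge1$, $M=2^h$ and $\varepsilon=1/(8dM)$. For $u=(a,b)\in\mathbf R^d\times\mathbf R^d$ consider

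$$\sum_{i=1}^d a_i\ge\sum_{t=1}^d\varepsilon^t-\varepsilon^{d+1},\tag{5.1}$$

$$a_i\le\varepsilon^t+\varepsilon^{d+1},\tag{5.2}$$

$$b_i-ja_i\le M\varepsilon^{t+1},\tag{5.3}$$

$$ja_i-b_i\le M\varepsilon^{t+1},\tag{5.4}$$

where $1\le i,t\le d$ and $0\le j<M$.

A *target* is a point with $(a_{i_t},b_{i_t})=\varepsilon^t(1,j_t)$ for $t=1,\dots,d$, where $(i_1,\dots,i_d)$ is a permutation and $j_1,\dots,j_d\in\{0,\dots,M-1\}$. Every target satisfies (5.1) strictly and has all its coordinates in $[0,1/8]$.

**Lemma 5.1:** *For $hd(d+1)/2$ rounds, an adversary can answer each point $u$ presented to it with one of the inequalities (5.1)–(5.4) that $u$ violates, in such a way that some target satisfies all the answers strictly.*

(Proof) The adversary keeps a list of inequalities. Initially it consists of (5.1), together with (5.2) for $t=1$ and all $i$. If $u$ violates a listed inequality, that inequality is the answer. Otherwise the round is *productive*: a new answer is found as follows and added to the list.

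There are stages $t=1,\dots,d$. At the start of stage $t$, the indices $i_1,\dots,i_{t-1}$ have been chosen, and (5.2) is listed for $(i_s,s)$ for every $s<t$. Each of the other $d-t+1$ indices is called *free* and receives the interval $J_i=\{0,\dots,M-1\}$.

In a productive round, the listed inequalities give

$$\sum_{i\text{ free}}a_i\ge\varepsilon^t-t\varepsilon^{d+1}\ge\varepsilon^t/2.$$

Choose a free $i$ with $a_i\ge\varepsilon^t/(2d)=4M\varepsilon^{t+1}$.

(a) If $|J_i|=1$, answer with (5.2) for $(i,t+1)$ and empty $J_i$. This inequality implies $a_i\le2\varepsilon^{t+1}$. So it is violated now, and an index with empty $J_i$ is never selected again in this stage.

(b) If $|J_i|\ge2$, let $j$ be the largest element of its lower half. The left-hand sides of (5.3) for $j$ and of (5.4) for $j+1$ add up to $a_i$, so one of them is violated. Answer with it. Keep the lower half of $J_i$ in the first case and the upper half in the second.

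The stage ends after $h(d-t+1)$ productive rounds. Emptying an interval takes $h+1$ of them, so some free index still has a nonempty interval. In particular, (a) does not occur in stage $d$. Take such an index as $i_t$, choose $j_t\in J_{i_t}$, and list (5.2) for $(i,t+1)$ for all the other free indices $i$.

The stages together contain $hd(d+1)/2$ productive rounds, so play lasts at least that long. When it is stopped, end the current stage in the same way, and complete the choice of the $i_t$ and $j_t$ arbitrarily. We check the resulting target against the list.

Inequality (5.2) for $(i,t)$ is listed only if $i\notin\{i_1,\dots,i_{t-1}\}$, and then $a_i\le\varepsilon^t$. Next consider (5.3) or (5.4), listed in stage $t$ for an index $i$. If $i=i_t$, the left-hand side is nonpositive, because $j_t$ lies in the half that was kept. Otherwise $i$ is chosen later, and the left-hand side is at most $(M-1)\varepsilon^{t+1}$. Thus all listed inequalities hold strictly. □

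For the next two theorems let $n\ge5$ and $N\ge n^3$. Let $D=2^\eta$ be the largest power of two with $2n^2D\le N$. Then $\eta\ge1$ and $\eta\ge\frac13\log_2N-2$, which together give

$$\eta\ge\tfrac19\log_2N.\tag{5.5}$$

**Theorem 5.2:** *For $n\ge5$ and $N\ge n^3$, the maximum of $\rho_H(Q,R)$ over $Q,R\subseteq\mathbf R^n$ with $|Q|+|R|\le N$ is $\Theta(n^2\log N)$.*

(Proof) *Upper bound.* Affine functions that vanish at no data point have at most $2N^n$ sign patterns on the data [4]. Fix one representative $(c,\alpha)\in\mathbf R^{n+1}$ of each pattern. Every state of the game is strictly separated by some representative.

The solver names a centerpoint of the uniform distribution on the representatives that strictly separate the current state. The strict separators of a state form a convex set. So the named hyperplane is valid, and each move eliminates at least a fraction $1/(n+2)$ of the remaining representatives. Hence $\rho_H\le(n+2)\ln(2N^n)$.

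*Lower bound.* Take $d=\lfloor(n-1)/2\rfloor$ and $M=D$. Regard (5.1)–(5.4) as inequalities on $u\in\mathbf R^{n-1}$, and pad the targets with a zero if necessary. Put $R=\{0\}$. Let $Q$ consist of the points $(\pm e_i,1)$ for $1\le i\le n-1$, and of the point $(-p,\beta)$ for each inequality $p^{\mathsf T}u\le\beta$ of the family. The total number of points is at most

$$2d^2D+d^2+4d+4\le7d^2D\le N.$$

The initial state consists of the points $(\pm e_i,1)$ and of $R$. A hyperplane $(c,\alpha)$ separating any state that contains it has $\alpha\ge0$ and a positive last coordinate of $c$. So we may scale it to have $c=(u,1)$.

The adversary obtains an inequality violated by $u$ from Lemma 5.1 and inserts the corresponding point $q$. Then $c^{\mathsf T}q<0\le\alpha$, so this is a move. If $u^*$ is the target given by the lemma, then $(u^*,1)$ has a positive inner product with all the initial and inserted points of $Q$. The hulls therefore stay disjoint. We obtain $\eta d(d+1)/2$ moves, which is $\Omega(n^2\log N)$ by (5.5). □

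The same adversary works against a learner whose hypotheses are halfspaces. If a hypothesis misclassifies a point of the current state, that point is returned as a counterexample. Otherwise the hypothesis separates the state, and the newly inserted point is returned. Thus, for $n\ge5$ and $N\ge n^3$, some set of at most $N$ points in $\mathbf R^n$ forces $\Omega(n^2\log N)$ counterexamples.

**Theorem 5.3:** *For $n\ge5$ and $N\ge n^3$, the maximum of $\rho_G(Q,R)$ over $Q,R\subseteq\mathbf R^n$ with $|Q|+|R|\le N$ is $\Theta(n^3\log N)$.*

(Proof) *Upper bound.* All the states of a play share a nearest pair, so they have the same $z$, which the solver learns from the initial state. Consider the flats spanned by at most $n$ points of $Q\cup(R+z)$. Let $T$ be the set of points that occur as the intersection of at most $n$ such flats. Then $|T|\le N^{n^2}$.

Let $P$ be the intersection of the sets $X(A,B)$ shown so far. We claim that every vertex $v$ of $P$ belongs to $T$. For each polytope $\mathrm C(A)$ or $\mathrm C(B)+z$ involved, take the affine hull of its minimal face containing $v$. These flats meet only in $v$, since otherwise $P$ would contain a segment with midpoint $v$. Discard those equal to $\mathbf R^n$. At most $n$ of the others already have intersection $\{v\}$, and each is spanned by at most $n$ points. This proves the claim, and in particular $T\cap P\ne\emptyset$.

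The solver names a centerpoint of the uniform distribution on $T\cap P$. Each move eliminates at least a fraction $1/(n+1)$ of this set. Hence $\rho_G\le(n+1)n^2\ln N$.

*Lower bound.* Take $d=g=\lfloor n/5\rfloor$ and $M=D^g$, so that $h=g\eta$. The family (5.1)–(5.4) may now be too large to have a data point for each member. Instead we assemble the coefficient $j$ from its $g$ digits in base $D$.

We apply Lemma 2.2 with $s=2d+g$ and $m=2d$, so that $s+m\le n$. Let $V$ be the vertex set of a simplex that contains all targets and lies in the halfspace (5.1). Let $f_1,\dots,f_{2d}$ be the unit vectors of $\mathbf R^{2d}$. The set $Q$ consists of the following points.

(i) The *box points* $(e_l,\gamma f_l)$ for $1\le l\le2d$. Here $\gamma$ ranges over $0$, $\pm1$, $\pm M\varepsilon^{t+1}$ and $\varepsilon^t+\varepsilon^{d+1}$ for $1\le t\le d$.

(ii) The point $o=\big(\frac1g\sum_{r=1}^ge_{2d+r},\,0\big)$.

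(iii) The *digit points* $(e_{2d+r},p_{ir\nu})$ for $1\le i\le d$, $1\le r\le g$ and $0\le\nu<D$. The vector $p_{ir\nu}$ has $a_i=1/g$, $b_i=\nu D^{r-1}$, and all other coordinates zero.

The total number of points is at most

$$2d(3d+3)+1+d^2D+(2d+1)\le9d^2D\le N.$$

Let $A$ consist of $o$ and of one or two box points for each $l$. Then $U(A)$ is the box whose sides have the chosen values $\gamma$ as endpoints.

Now fix $i$ and $j=\sum_r\nu_rD^{r-1}$, and add to $A$ the $g$ digit points with indices $(i,r,\nu_r)$. Consider a convex combination as in (2.2), with all weights multiplied by $s$. If $o$ has weight $\mu$, then each digit point must have weight $1-\mu/g$, and this common weight can be any number in $[0,1]$. Hence $U(A)$ becomes the box plus the segment from $0$ to the vector with $a_i=1$, $b_i=j$ and all other coordinates zero.

We represent the inequalities as follows. Every side of the box that is not mentioned is $[-1,1]$.

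- For (5.2), use the side $[0,\varepsilon^t+\varepsilon^{d+1}]$ for $a_i$, and no digit points.
- For (5.3), use $\{0\}$ for $a_i$, $[-1,M\varepsilon^{t+1}]$ for $b_i$, and the digit points of $(i,j)$.
- For (5.4), use $\{0\}$ for $a_i$, $[-M\varepsilon^{t+1},1]$ for $b_i$, and the digit points of $(i,j)$.

In each case all points of $U(A)$ satisfy the inequality. Also, $U(A)$ contains every target that satisfies it, because targets have $0\le a_i\le1$ and $|b_i-ja_i|\le M\varepsilon<1$.

The adversary starts with the box $[-1,1]^{2d}$. The point $u$ named by the solver lies in $\mathrm C(V)$, so it satisfies (5.1). Lemma 5.1 therefore gives a violated inequality of one of the other three types, and the adversary moves to the state $(A,R)$ representing it. The target given by the lemma is a nearest pair for all these states. We obtain $g\eta\,d(d+1)/2$ moves, which is $\Omega(n^3\log N)$ by (5.5). □

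Theorem 5.3 also applies to sequences of states with no common nearest pair. Cut such a sequence greedily into maximal stretches that do have one, and restart the strategy at the beginning of each stretch. The solver then uses at most $1+\rho_G$ times as many pairs as someone who knows the whole sequence in advance. A single stretch shows that no deterministic strategy guarantees a smaller ratio.

The factor $k$ in Theorem 4.2 reflects the adversary's ability to see our choices. If the deletions are fixed in advance, a standard random-order argument applies. Order the certificates at random and always use the first surviving one. The certificate that is destroyed $i$th from last is used with probability at most $1/i$, so the expected number of replacements is at most $(n+2)\ln N$.

Finally, our strategies work with lists of certificates or candidate points whose length is exponential in $n$. We do not know whether the same numbers of replacements can be achieved in time polynomial in the input size when $n$ varies.
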